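# Multi-type random game dynamics: a short proof of the limit set theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players of finitely many types arrive independently, one at a time, and each picks a best pure action against the empirical distribution of the earlier choices. Under regularity assumptions on the indifference sets, Vyas, Das, Kavitha and Roy showed that the interpolated process is almost surely a perturbed solution of a differential inclusion (DI), with an internally chain transitive (ICT) limit set. Their proof invokes the general theory of stochastic approximation for DIs.

We give a short, self-contained proof. It rests on a counting identity for the choices made in a block of turns, and on the fact that the mean choice takes finitely many values. It uses no weak compactness, maximal inequality or martingale convergence theorem. The same proof covers arbitrary utilities, provided the DI is taken to be the Krasovskii regularization of the drift. We also recover briefly their results on two-action games, cycles and equilibria.

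## 1. Introduction

In fictitious play, the same agents respond again and again to the record of past play. In the turn-by-turn dynamics studied by Vyas, Das, Kavitha and Roy [1], every response comes from a new agent of random type. The choices are pure, so the mean drift jumps wherever some type changes its preferred action. The limiting object is therefore a differential inclusion (DI).

The main theorem of [1], its Theorem 1, ties the random process to this DI. It says that, almost surely, the interpolated process is a bounded perturbed solution and its limit set is internally chain transitive (ICT). This theorem is what turns the later analysis of ICT sets in [1] into information about the game. The present paper contains the following.

- We prove both parts of that theorem directly, for the DI of [1] and under its assumptions (Theorem 1). The proof has four short steps. Beyond elementary probability, it uses only the Arzelà–Ascoli theorem and the almost everywhere differentiability of Lipschitz functions.
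- The proof needs just one local property of the DI. The Krasovskii regularization has this property for all utilities, continuous or not.
- We give short proofs of three further results of [1]. These are convergence in two-action games with continuous utility differences and finitely many indifference points, the ICT property of closed orbits, and, again under continuity, the equilibrium property of singleton ICT sets (Theorems 2–4).

The closest earlier work is that of Benaïm, Hofbauer and Sorin [2]. The proof in [1] consists of applying their Propositions 1.3 and 1.4 and their Theorem 3.6. Written out, this route has three layers:

1. A maximal inequality controls weighted sums of the noise over moving windows.
2. Weak compactness of the derivatives and Mazur's lemma show that perturbed solutions are asymptotic pseudotrajectories.
3. Chain transitivity is transferred from the translation flow on path space.

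The treatments in [3, Chapter 5] and [4, Theorem 3.2] also pass through weak limits of derivatives. Goebel and Teel [5] have recently extended the theory to hybrid systems by means of graphical convergence.

These works cover far more general recursions than the one considered here. For the game dynamics, the first layer can be replaced by a strong law of large numbers. The second can be replaced by one observation: during a suitable block of turns, every mean choice lies in one fixed convex set, and hence so does their average. The third can be replaced by cutting an interval into equal parts.

The individual devices are classical. The strong law is proved by Rajchman's argument along squares [6, Section 5.1]. Convexity is used to pass to the limit in approximate solutions in Filippov's book [7, §7]. The passage from frequencies to counts is the familiar exponential time change between fictitious play and best-response dynamics (see, e.g., [8]). Cutting a path into pieces is the usual way to build chains in a limit set (see [9, 5]). Our contribution is to join these devices through the block identity (5) and the finite range of the mean choice, which makes the general theory unnecessary.

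## 2. A multi-type population game

Let $\Theta$ be a finite set of types, with proportions $(\alpha_\theta)_{\theta\in\Theta}$. Type $\theta$ has a nonempty action set $\mathcal A_\theta\subset\{1,\dots,k\}$ and a utility $u_\theta(a,w)$. The aggregate measure $w$ ranges over the probability simplex $\mathcal D\subset\mathbb R^k$, whose vertices are $\mathbf e_1,\dots,\mathbf e_k$. Norms are Euclidean. In [1] the redundant last coordinate is dropped, which affects none of the statements below.

A point $w$ is an *aggregate mean-field equilibrium* (aggregate-MFE) if $w=\sum_\theta\alpha_\theta\mu_\theta$, where each $\mu_\theta$ is a probability vector supported on the maximizers of $u_\theta(\cdot,w)$.

For $a<\tilde a$ in $\mathcal A_\theta$, put
$$h_\theta^{a,\tilde a}(w):=u_\theta(a,w)-u_\theta(\tilde a,w).$$
The zero set of this function is a *border*, and $\mathcal H$ is the union of all borders. The connected components $\mathcal R_j$ of $\mathcal D\setminus\mathcal H$ are the *regions*.

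## 3. Turn-by-turn dynamics

Let $a_\theta(w)$ be the smallest maximizer of $u_\theta(\cdot,w)$ on $\mathcal A_\theta$. The types $F(2),F(3),\dots$ are independent with law $(\alpha_\theta)$, and player $n+1$ chooses $A(n+1):=a_{F(n+1)}(W(n))$. From arbitrary initial terms $W(0),W(1)\in\mathcal D$, the state evolves by
$$(n+1)W(n+1)=nW(n)+\mathbf e_{A(n+1)},\qquad n\ge1. \tag{1}$$
This is recursion (6) of [1]. We take the initial terms to be fixed. If they are random and independent of the later types, one conditions on them.

The mean choice at state $w$ is
$$b(w):=\sum_{\theta}\alpha_\theta\,\mathbf e_{a_\theta(w)}\in\mathcal D,$$
and the mean drift is $b(w)-w$. *The map $b$ takes only finitely many values.*

Set $\tau(0):=0$ and $\tau(n):=\sum_{i=1}^n1/i$. Let $X$ be the piecewise affine path with $X(\tau(n))=W(n)$. Its limit set is
$$L:=\bigcap_{t\ge0}\overline{\{X(s):s\ge t\}}.$$

## 4. DI based stochastic approximation

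**Assumptions.** We keep the labels of [1]. Its assumption G.3 will not be needed.

- **G.1** Every $h_\theta^{a,\tilde a}$ is continuous.
- **G.2** There are finitely many regions, and each border divides $\{h_\theta^{a,\tilde a}>0\}$ from $\{h_\theta^{a,\tilde a}<0\}$, in the sense that it lies in the closure of both.
- **G.4** Only finitely many points are zeros of more than one of the functions $h_\theta^{a,\tilde a}$, $a<\tilde a$.

Under G.1, the map $b$ has a constant value $b_j$ on $\mathcal R_j$. The DI of [1] is
$$\dot w\in\mathcal G(w):=B(w)-w, \tag{2}$$
with
$$B(w):=\operatorname{co}\big(\{b(w)\}\cup\{b_j: w\in\overline{\mathcal R}_j\}\big). \tag{3}$$
The assumptions enter the proof only through the following local property.

> **(L)** For each $w\in\mathcal D$, the set $B(w)$ is compact and convex, and it contains $b(w')$ for all $w'\in\mathcal D$ close enough to $w$.

The definitions of perturbed solutions and ICT sets are recalled in Appendix A. The proofs for this section are in Appendix B.

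**Lemma 1.** *Assume G.1. The map (3) satisfies (L) in each of the following cases:*

*(a) G.2 and G.4 hold;*

*(b) $k=2$ and $\mathcal H$ is finite;*

*(c) $\mathcal G$ has a closed graph.*

**Theorem 1 [Stochastic approximation].** *Let $B$ be given by (3) and assume G.1, G.2 and G.4. More generally, let the utilities be arbitrary and let $B$ be any map satisfying (L). Then, almost surely:*

*(i) $X$ is a bounded perturbed solution of DI (2);*

*(ii) $L$ is an ICT set of DI (2).*

To see the idea, let
$$M(n):=nW(n)-\sum_{i=1}^{n-1}b(W(i)) \tag{4}$$
be the deviation of the action counts from the accumulated mean choices. For $1\le n<n'$,
$$\frac{n'W(n')-nW(n)}{n'-n}=\frac1{n'-n}\sum_{i=n}^{n'-1}b(W(i))+\frac{M(n')-M(n)}{n'-n}. \tag{5}$$
If the state stays near $w$ during the block, the average on the right lies in $B(w)$. If the block length is proportional to $n$, the last term vanishes by the strong law. What remains in the limit is a difference quotient form of (2).

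**Remarks.**

(i) For any utilities, the map
$$B(w):=\operatorname{co}\{v\in b(\mathcal D):w\in\overline{b^{-1}(v)}\}$$
satisfies (L), because $b(\mathcal D)$ is finite. With this choice, (2) is the Krasovskii regularization of the drift.

(ii) In [1], G.2 is worded as saying that each border divides the domain into two open sets. We have made explicit that $h_\theta^{a,\tilde a}$ has opposite signs on them. Alternatively, one can use Lemma 1(c), since a closed graph is among the standing requirements on $\mathcal G$ in [1, Appendix B].

(iii) Without either condition, part (ii) of the theorem would be false for (3). Take one type and three actions. Write $x=w^1-w^3$ and $y=w^1+w^3$, and set
$$u(1,w)=-|x-y/2|,\qquad u(2,w)=-|x|,\qquad u(3,w)=0.$$
The borders are the segments $x=0$, $x=y/4$ and $x=y/2$. Each cuts $\mathcal D$ in two, and they meet only at $\mathbf e_2$. Every $b_j$ equals $\mathbf e_3\notin\mathcal H$, and $b(\mathbf e_2)=\mathbf e_1$. From $W(1)=(\frac12,0,\frac12)$ all players choose action 2, so $L=\{\mathbf e_2\}$. But $0\notin\mathcal G(\mathbf e_2)$, so no solution stays in $L$.

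## 5. Asymptotic analysis via ICT sets

In this section G.1 holds and $B$ is given by (3). The proofs are in Appendix C.

A solution that stays in $\{w\}$ on an interval has derivative zero there. Conversely, the constant path at $w$ is a solution when $0\in\mathcal G(w)$. Hence
$$\{w\}\text{ is ICT}\iff w\in\mathbb L:=\{v\in\mathcal D:0\in\mathcal G(v)\}. \tag{6}$$

### 5.1. Games with two actions

The next statement is [1, Theorem 2].

**Theorem 2 [Almost sure convergence].** *Assume G.1, $k=2$ and $|\mathcal H|<\infty$. Then $\mathbb L$ is finite, the ICT sets are exactly the singletons $\{w\}$ with $w\in\mathbb L$, and $W(n)$ converges almost surely to a point of $\mathbb L$.*

### 5.2. Cyclic ICT sets

**Theorem 3 [Cycles].** *If an absolutely continuous path $z:[0,P]\to\mathcal D$, with $P>0$ and $z(P)=z(0)$, satisfies (2) almost everywhere, then its image is an ICT set.*

Condition C.1 of [1] postulates such a path, and the cycle considered there is its image. Theorem 3 therefore contains [1, Theorem 4].

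### 5.3. Connection with equilibria

**Theorem 4 [Equilibria].** *Under G.1, every point of $\mathbb L$ is an aggregate-MFE.*

The classical and Filippov attractors of [1] satisfy $w\in B(w)$ by definition, so this contains [1, Theorem 5].

## 6. Conclusions

The limit set theorem for turn-by-turn dynamics follows directly from two features of the model. The state is a running average, which gives identity (5). The mean choice has finite range, which gives property (L). For general step sizes, or general set-valued drifts, one should still turn to [2].

## Appendix A. Background on differential inclusions

These are the definitions used in [1, 2]. A *solution* of (2) is a locally absolutely continuous map $z:\mathbb R\to\mathcal D$ with $\dot z(t)\in\mathcal G(z(t))$ for almost every $t$.

**Definition 1 [Perturbed solution].** A locally absolutely continuous path $X$ on $[0,\infty)$ is a perturbed solution if there are a locally integrable function $U$ and a function $\delta(t)\to0$ such that:

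(a) for every $T>0$, $\ \sup_{0\le v\le T}\big\|\int_t^{t+v}U\big\|\to0$ as $t\to\infty$;

(b) for almost every $t$, there is a point $w$ with
$$\|w-X(t)\|<\delta(t)\quad\text{and}\quad\operatorname{dist}\big(\dot X(t)-U(t),\mathcal G(w)\big)<\delta(t).$$

**Definition 2 [ICT set].** A compact set $I$ is ICT if, for all $p,q\in I$ and $\varepsilon,T>0$, there is an *$(\varepsilon,T)$-chain* in $I$ from $p$ to $q$. Such a chain consists of solutions $z_1,\dots,z_l$ and times $t_1,\dots,t_l>T$ with $z_i([0,t_i])\subset I$ and
$$\|z_1(0)-p\|\le\varepsilon,\qquad \|z_i(t_i)-z_{i+1}(0)\|\le\varepsilon\ \ (i<l),\qquad \|z_l(t_l)-q\|\le\varepsilon.$$

## Appendix B. Stochastic approximation proofs

**Proof of Lemma 1.** Each $B(w)$ is the convex hull of a finite set, so only the local inclusion needs proof. Fix $w$.

*(a), (b).* Let $E$ be the finite set in G.4 in case (a), and let $E=\mathcal H$ in case (b). In both cases there are finitely many regions. Choose a relatively open neighborhood $N$ of $w$ that misses $E\setminus\{w\}$ and every $\overline{\mathcal R}_j$ not containing $w$. By (3), $b(w')\in B(w)$ when $w'=w$ or $w'\in N\setminus\mathcal H$. This settles (b).

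In case (a), any other $w'\in N$ is a zero of exactly one function $h_\theta^{a,\tilde a}$ with $a<\tilde a$, and the tie is resolved in favor of $a$. By G.1 and G.2, there is $w''\in N$ at which this function is positive and all the others have the same signs as at $w'$. Every type makes the same choice at the two points, and $w''\notin\mathcal H$. Thus $b(w')=b(w'')\in B(w)$.

*(c).* If the inclusion fails, then, since $b(\mathcal D)$ is finite, there are points $w_i\to w$ with a common value $b(w_i)=v\notin B(w)$. But $v-w_i\in\mathcal G(w_i)$, so the closed graph gives $v-w\in\mathcal G(w)$, a contradiction. ∎

**Proof of Theorem 1.** By Lemma 1, we may assume (L). Put $\rho(n):=M(n)/n$, with $M$ as in (4).

**Step 1: $\rho(n)\to0$ almost surely.** By (1),
$$M(n+1)-M(n)=\mathbf e_{A(n+1)}-b(W(n)).$$
These increments have norm at most 2 and mean zero given the past. They are therefore orthogonal, and $\mathrm E\|M(n)\|^2\le4n$. Hence
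$$\mathrm E\sum_j\|\rho(j^2)\|^2\le\sum_j\frac4{j^2}<\infty,$$
so $\rho(j^2)\to0$ almost surely. For $j^2\le n<(j+1)^2$ we have $\|M(n)-M(j^2)\|\le4j$, and the claim follows.

From now on, fix a sample path with $\rho(n)\to0$.

**Step 2: Part (i).** On $(\tau(n),\tau(n+1))$, $n\ge1$, we have $\dot X=\mathbf e_{A(n+1)}-W(n)$. Thus $X$ is 2-Lipschitz, and it stays in $\mathcal D$.

Let $R$ be the piecewise affine path with $R(0)=0$ and $R(\tau(n))=\rho(n)$, and take $U:=\dot R$. Since $R(t)\to0$, condition (a) of Definition 1 holds. On the same interval,
$$U=(n+1)\big(\rho(n+1)-\rho(n)\big)=M(n+1)-M(n)-\rho(n),$$
so
$$\dot X-U=b(W(n))-W(n)+\rho(n)\in\mathcal G(W(n))+\rho(n).$$
Condition (b) therefore holds with $w=W(n)$ and $\delta(t)=\|\rho(n)\|+2/n$. On the initial interval $(0,1)$, any large constant $\delta$ will do.

**Step 3: For every sequence $t_\kappa\to\infty$, a subsequence of $X(t_\kappa+\cdot)$ converges locally uniformly to a solution with values in $L$.**

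Extend $X$ by $X(0)$ to negative times. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $\mathbb R$ to a 2-Lipschitz path $z$. Its values lie in $L$ by the definition of $L$.

Fix $s\in\mathbb R$. By (L), there is $r>0$ such that $b(w')\in B(z(s))$ whenever $\|w'-z(s)\|<r$. Fix $0<\eta<r/2$. Let $n$ and $n'$, which depend on $\kappa$, be the largest integers with
$$\tau(n)\le t_\kappa+s,\qquad\tau(n')\le t_\kappa+s+\eta.$$
Along the subsequence,
$$W(n)\to z(s),\qquad W(n')\to z(s+\eta),\qquad\tau(n')-\tau(n)\to\eta.$$
Since $\tau(n)-\log n$ converges, we also have $n'/n\to e^\eta$.

For $n\le i<n'$,
$$\|W(i)-z(s)\|\le\|W(n)-z(s)\|+2\big(\tau(n')-\tau(n)\big),$$
and this bound tends to $2\eta<r$. So, for large $\kappa$, the average on the right of (5) lies in the convex set $B(z(s))$. The last term of (5) tends to zero, because its numerator is $o(n)$ and $n'-n\sim(e^\eta-1)n$. As $B(z(s))$ is closed, passing to the limit in (5) gives
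$$\frac{e^\eta z(s+\eta)-z(s)}{e^\eta-1}\in B(z(s)).$$
At every $s$ where $z$ is differentiable, letting $\eta\downarrow0$ gives $\dot z(s)+z(s)\in B(z(s))$. Hence $z$ is a solution.

**Step 4: Part (ii).** The set $L$ is compact and nonempty. Fix $p,q\in L$ and $\varepsilon,T>0$. There is $t_0$ such that, for every $t\ge t_0$, some solution $z$ with values in $L$ satisfies
$$\|X(t+s)-z(s)\|\le\varepsilon/2\qquad(0\le s\le2T). \tag{7}$$
Otherwise, a sequence of failing times tending to infinity would contradict Step 3.

Choose $t\ge t_0$ and $t'>t+T$ with $\|X(t)-p\|\le\varepsilon/2$ and $\|X(t')-q\|\le\varepsilon/2$. Cut $[t,t']$ into $\lceil(t'-t)/(2T)\rceil$ equal intervals. Their common length lies in $(T,2T]$. Apply (7) at the left endpoint of each interval, and run the resulting solution for this length of time. By the triangle inequality, these solutions form an $(\varepsilon,T)$-chain in $L$ from $p$ to $q$. ∎

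## Appendix C. Proofs on ICT sets

**Proof of Theorem 2.** Identify $\mathcal D$ with $[0,1]$. Off $\mathcal H$ we have $\mathcal G(w)=\{b(w)-w\}$, so $\mathbb L$ is contained in the finite set $\mathcal H\cup b(\mathcal D)$.

Suppose an ICT set contains points $p<q$. Choose $p<c<d<q$ with $[c,d]$ disjoint from $\mathcal H\cup b(\mathcal D)$. Near $[c,d]$, the DI reads $\dot w=\beta-w$ for a constant $\beta\notin[c,d]$.

Say $\beta>d$. Solutions cannot cross any level of $[c,d]$ downward, and they move through $[c,d]$ at speed at least $\beta-d$. So a solution starting in $[c,1]$ lies in $[d,1]$ at all times after $T:=(d-c)/(\beta-d)$. Take $\varepsilon:=d-c$. By induction, every link of an $(\varepsilon,T)$-chain from $q$ starts in $[c,1]$ and ends in $[d,1]$. Since $d-p>\varepsilon$, no such chain reaches $p$. If $\beta<c$, the symmetric argument excludes a chain from $p$ to $q$.

Thus all ICT sets are singletons, and (6) identifies them. By Lemma 1(b) and Theorem 1, almost surely $L=\{w\}$ for some $w\in\mathbb L$. A bounded path with a single limit point converges, so $W(n)\to w$. ∎

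**Proof of Theorem 3.** The image is compact, and the $P$-periodic extension of $z$ is a solution. Given $p=z(s)$, $q=z(s')$ and $T>0$, choose an integer $j$ with $t_1:=s'-s+jP>T$. The single solution $z(s+\cdot)$, run for time $t_1$, is a chain from $p$ to $q$ for every $\varepsilon>0$. ∎

**Proof of Theorem 4.** Let $w\in\mathbb L$. Let $C$ be the set of all sums $\sum_\theta\alpha_\theta\mu_\theta$, where each probability vector $\mu_\theta$ is supported on the maximizers of $u_\theta(\cdot,w)$. This set is convex and contains $b(w)$. By G.1, an action that is optimal throughout $\mathcal R_j$ is also optimal on $\overline{\mathcal R}_j$. So $C$ contains every $b_j$ with $w\in\overline{\mathcal R}_j$. Hence $w\in B(w)\subset C$, which says that $w$ is an aggregate-MFE. ∎
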